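# Direct and Inverse Approximation Theorems for Parameterized Log-Sum-Exp Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation power of parameterized log-sum-exp (PLSE) networks is characterized. Existing guarantees treat these networks as smoothed max-affine networks, and therefore stop at the error $I^{-2/m}$ for $I$ terms and $m$ decision variables. It is proven that, past this barrier, networks with $O(N^m)$ terms attain exactly the same rates as polynomials of degree $O(N)$ if the Hessian of the target is positive definite, and gain no power of $I$ otherwise. The result concerns every individual strictly convex target that has curvature on a set of positive measure, and it places no restriction on the network parameters. In particular, for noninteger $s>2$, the error is $O(I^{-s/m})$ on compact sets if and only if the target is $C^s$ in the decision variable with positive definite Hessian. The error $O(\exp(-cI^{1/m}))$ corresponds in the same way to analyticity. The temperature required for each rate is determined, and bounds on minimizer errors are obtained. No logarithmic factor is lost, and no smoothness in the condition variable is needed.

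## I. Introduction

In conditional decision-making, a cost $f(x,u)$ is minimized over a decision $u\in\mathbb R^m$ once a condition $x\in\mathbb R^n$ has been observed. A surrogate that is convex in $u$ makes this step reliable [1]–[3]. Kim and Kim [1] introduced two such surrogates, the parameterized max-affine (PMA) and parameterized log-sum-exp (PLSE) networks, and proved that both are universal. They also pointed out that the number $I$ of terms controls the solving time, since the dependence on $x$ is evaluated before the solver starts. The accuracy obtainable with a given $I$ is therefore the central quantitative question about these models.

On this question, theory and experiment point in different directions. In the simulations of [1], PLSE gave much smaller minimizer errors than PMA. In the proofs of [1] and [2], however, the temperature of the log-sum-exp operator is lowered until the network is indistinguishable from a maximum. This argument cannot reveal an advantage of PLSE, and it cannot give an error below the max-affine order $I^{-2/m}$.

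In this study, the targets on which PLSE passes that order by a power of $I$ are identified, together with the rates attained on them. Under the hypotheses of Definition 2, and for noninteger $s>2$, the three entries in each row below are equivalent. Errors are measured on compact subsets of the domain, and all bounds are uniform in $x$.

| Target, as a function of $u$ | Best error with $I$ terms | Best error at temperatures $\ge T$ |
|---|---|---|
| $C^s$, with $\nabla^2 f\succ0$ | $O(I^{-s/m})$ | $O\big((T/\log(1/T))^{s/2}\big)$ |
| analytic, with $\nabla^2f\succ0$ | $O(\exp(-cI^{1/m}))$ | $O(\exp(-c/T))$ |

Both rows are cases of one equivalence between PLSE networks and polynomials (Theorem 5). The number of terms needed for accuracy $\epsilon$ thus falls from the order $\epsilon^{-m/2}$ to $\epsilon^{-m/s}$, or to $\log^m(1/\epsilon)$.

The difficulty of the direct part is that high-order approximation usually relies on cancellation, whereas all weights of a log-sum-exp network are positive. It is overcome by a Fourier expansion in imaginary directions, whose coefficients become positive when they are evaluated at saddle points. The difficulty of the inverse part is that slopes, offsets, and temperatures are all free. It is overcome by showing that accuracy forces the underlying exponential sums to have no zeros in a complex tube of a definite width.

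Section II collects notation, classical facts, and earlier work. Section III states the results, Section IV applies them to examples, and Section V concludes. The longer proofs are in Appendices A–C.

## II. Preliminaries

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, and $\Omega\subset\mathbb R^m$ is nonempty, open, and convex. The target $f:X\times\Omega\to\mathbb R$ is continuous, and $f_x:=f(x,\cdot)$ is convex for every $x$. All derivatives are taken in $u$.

A *body* is a compact convex set $U\subset\Omega$ with nonempty interior. Its closed $r$-neighborhood is denoted by $U_r$, and
$$\|h\|_U:=\sup_{X\times U}|h|,\qquad \mathcal T(U,r):=\{u+\mathrm iy: u\in U,\ y\in\mathbb R^m,\ \|y\|<r\}.$$
The inner product is extended bilinearly to $\mathbb C^m$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $x$, on $u$, or on the scale of approximation.

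### A. Approximation theory

**Definition 1 (Admissible rate).** A function $\varepsilon(t)=e^{-\lambda(t)}$, with $\lambda:[1,\infty)\to[1,\infty)$, is an *admissible rate* if $\lambda(t)/t$ is nonincreasing and $\lambda(t)-s\log t$ is nondecreasing for some $s>2$.

Examples are $\lambda(t)=s(1+\log t)$ with $s>2$, and $\lambda(t)=3t^\gamma/\gamma$ with $0<\gamma\le1$. Write $\lambda_j:=\lambda(2^j)$ and $\varepsilon_j:=\varepsilon(2^j)$. The definition gives
$$\lambda_j\le\lambda_{j+1}\le2\lambda_j,\qquad \varepsilon_{j+1}\le2^{-s}\varepsilon_j,\qquad 2^j\le e^{\lambda_j/s}.\tag{1}$$

Four classical facts are used [18]–[20].

- **(F1)** If a univariate polynomial $Q$ of degree at most $D$ satisfies $|Q|\le1$ on $[-1,1]$, then $|Q(\mathrm it)|\le e^{D|t|}$ for real $t$.
- **(F2)** On a fixed cube, every $h\in C^s(\mathbb R^m)$ is within $C\|h\|_{C^s}N^{-s}$ of a polynomial of degree at most $N$.
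- **(F3)** If $h$ is holomorphic and $|h|\le1$ on the product of the Bernstein ellipses of parameter $\varrho>1$ around the sides of a cube, then its Chebyshev coefficient of multi-index $\alpha$ has modulus at most $2^m\varrho^{-|\alpha|}$.
- **(F4)** Let $h$ be holomorphic on a closed disc centered at $0$. If $|h|\le A$ on the disc and $|h|\le A\eta$ on its real diameter, with $\eta\le1$, then $|h|\le A\sqrt\eta$ on the concentric disc of one third of the radius.

Fact (F4) is the two-constants theorem. Indeed, the arc of the upper unit half-disc has harmonic measure $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$, which is below $1/2$ for $|\zeta|\le1/3$.

### B. Convex analysis

**Definition 2 (Curved target).** The target $f$ is *curved* if

1. every $f_x$ is strictly convex, and
2. for at least one $x_0\in X$, the function $f_{x_0}$ has a second-order Taylor expansion with positive definite Hessian at each point of a set of positive measure.

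Strictly convex $C^2$ functions are curved. By Alexandrov's theorem, so are all strongly convex functions, smooth or not.

The second condition provides a compact set $E\subset\Omega$ of positive measure and $\kappa_0>0$ such that
$$f_{x_0}(u)+f_{x_0}(u')-2f_{x_0}\Big(\frac{u+u'}2\Big)\ge\kappa_0\|u-u'\|^2\qquad(u,u'\in E).\tag{2}$$
To see this, let $E_k$ be the compact set of points $u$ with $\|u\|\le k$, at distance at least $2/k$ from $\mathbb R^m\setminus\Omega$, for which the inequality holds with $\kappa_0=1/k$ whenever $\|u'-u\|\le1/k$. Each point in Definition 2 belongs to some $E_k$. Hence some $E_k$ has a compact subset $E$ of positive measure and diameter at most $1/k$.

### C. Related works and existing approximators

A PLSE network [1] with $I$ terms and temperature $T>0$ is
$$\hat f(x,u)=T\log\sum_{i=1}^I\exp\Big(\frac{\langle a_i(x),u\rangle+b_i(x)}T\Big),\tag{3}$$
where the slopes $a_i$ and offsets $b_i$ are continuous. Its uniform limit as $T\to0$ is a PMA network. Three best errors are compared:

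- $E_{\rm size}(I;U)$ is the infimum of $\|\hat f-f\|_U$ over networks with at most $I$ terms, at any temperature.
- $E_{\rm temp}(T;U)$ is the same infimum over networks of temperature at least $T$, with any number of terms.
- $E_{\rm poly}(N;U):=\sup_{x\in X}\inf_{\deg P\le N}\sup_U|f_x-P|$.

The max-affine rate $I^{-2/m}$ goes back to Dudley [4] and to Bronshtein and Ivanov [5]; see [6] for convex functions. Reduction to max-affine approximation also underlies recent structure-preserving results such as [7].

The closest direct results come from two other fields. In Kähler geometry, Tian [8] approximated smooth metrics by algebraic ones, and Donaldson [9] showed that the error can be made to decay faster than every power. In the toric case the algebraic potentials are log-sum-exp functions with $T\asymp I^{-1/m}$. Fast convergence for $C^\infty$ targets is therefore known in that setting, and exponentially small remainders for analytic Bergman kernels are obtained in [11]. For finite smoothness, Corollary 5.1 shows that such a temperature loses half of the exponent. The use of Fourier inversion on a complex contour in Appendix A follows the idea of [10]. In the theory of Gaussian expansions, it is known that kernels slightly wider than their spacing give Hölder rates up to logarithms, even with positive weights [12], [13].

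For inverse results, Mhaskar [14] treated Gaussian networks whose complexity is measured through the minimal separation of their centers. For general ReLU networks, the direct and inverse embeddings of [15] involve different smoothness exponents. The obstruction at degenerate Hessians found here is related to Marcinkiewicz's theorem [16], by which $\exp(u^4)$ is not a moment generating function. Lemma C.3 uses Esseen's concentration argument [17]. No earlier inverse theorem for log-sum-exp networks is known to the author.

## III. Main Result

The results are: i) a barrier for PMA and for low-temperature PLSE networks, ii) a construction that passes the barrier, iii) inverse theorems, and iv) the characterization that combines them.

### A. The max-affine barrier

**Theorem 1.** *Suppose that (2) holds on a compact set $E\subset U$ of positive measure. Then every PLSE network with $I$ terms and temperature $T$ satisfies*
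$$T+\|\hat f-f\|_U\ge cI^{-2/m},$$
*where $c$ depends only on $m$, $\kappa_0$, and the measure $|E|$. In particular, every PMA network with $I$ terms has error at least $cI^{-2/m}$.*

*Proof.* Fix $x=x_0$, and put $\delta:=\|\hat f-f\|_U$ and $d_i(u):=\hat f(x_0,u)-\langle a_i,u\rangle-b_i$. Then $d_i\ge0$ and $\sum_ie^{-d_i/T}=1$. Let $u_i$ minimize $d_i$ on $E$. For $u\in E$, (2) gives
$$2d_i(u)\ge d_i(u)+d_i(u_i)-2d_i\Big(\frac{u+u_i}2\Big)\ge\kappa_0\|u-u_i\|^2-4\delta.$$
Thus $d_i(u)\ge\kappa_0\|u-u_i\|^2/4$ whenever $\|u-u_i\|^2\ge8\delta/\kappa_0$. It follows that $\int_Ee^{-d_i/T}\le C(T+\delta)^{m/2}$. Summing over $i$ gives $|E|\le CI(T+\delta)^{m/2}$. The statement for PMA follows by letting $T\to0$. ∎

The bound for PMA is of a classical type. For PLSE, the theorem says that an error far below $I^{-2/m}$ is possible only if the temperature is far above the error.

### B. Direct theorem

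**Theorem 2 (PLSE attains the polynomial rate).** *Let $\varepsilon$ be admissible. Suppose that $\nabla^2f$ is positive definite everywhere, and that for every body $V$ there is $K$ with $E_{\rm poly}(KN;V)\le K\varepsilon(N)$ for all $N\in\mathbb N$. Then, for every body $U$, there are $c,C>0$ and PLSE networks $\hat f_N$, $N\in\mathbb N$, with*
$$I\le CN^m,\qquad c\,\frac{\lambda(N)}{N^2}\le T\le C\,\frac{\lambda(N)}{N^2},\qquad\|\hat f_N-f\|_U\le C\varepsilon(N).$$
*Their slopes lie on a cubic lattice and do not depend on $x$.*

*Moreover, for every $x$ and every proper lower semicontinuous convex $\psi:U\to(-\infty,\infty]$, the minimizers of $f_x+\psi$ and of $\hat f_N(x,\cdot)+\psi$ are within distance $CN\varepsilon(N)$.*

*Proof.* See Appendix A. ∎

The function $\psi$ covers convex constraints and penalties, including those chosen after the network has been built.

### C. Inverse theorems

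The first inverse theorem derives regularity and nondegeneracy from the sole fact that the error is smaller than the temperature by a power.

**Theorem 3 (Regularity).** *Suppose that, for some $s>2$ and every body $V$, $E_{\rm temp}(\tau;V)=O(\tau^{s/2})$ as $\tau\to0$. Then $\nabla^2f$ exists and is continuous on $X\times\Omega$. If $f_x$ is strictly convex, then $\nabla^2f_x$ is positive definite at every point of $\Omega$.*

*Proof.* See Appendix B. ∎

The second converts size into temperature, and temperature into polynomial degree.

**Theorem 4 (Temperature and degree).** *Let $\nabla^2f$ be continuous and positive definite on $X\times\Omega$, let $U\subset\operatorname{int}V$ be bodies, and let $\varepsilon$ be admissible. For each $N\in\mathbb N$, let $\hat f_N$ be a PLSE network with $I^{(N)}$ terms and temperature $T^{(N)}$ such that $\|\hat f_N-f\|_V\le K\varepsilon(N)$.*

*(a) If $I^{(N)}\le KN^m$ for all $N$, then $T^{(N)}\ge c\lambda(N)/N^2$ for all $N$.*

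*(b) If $T^{(N)}\ge\lambda(N)/(KN^2)$ for all $N$, then $E_{\rm poly}(D_N;U)\le C\varepsilon(N)$ for degrees $D_N=O(N)$.*

*(c) If $N^2T^{(N)}/\lambda(N)\to\infty$ and $\lambda(N)/N\to0$, then the conclusion of (b) holds with $D_N=o(N)$.*

*Proof.* See Appendix C. ∎

### D. Characterization theorem

**Theorem 5 (Equivalence of PLSE networks and polynomials).** *Let $f$ be curved and let $\varepsilon=e^{-\lambda}$ be admissible. The following are equivalent. Each inequality is required for every body $U$, with some $K=K(U)$, for all $N\in\mathbb N$.*

*(A) $E_{\rm size}(KN^m;U)\le K\varepsilon(N)$.*

*(B) $E_{\rm temp}\big(\lambda(N)/(KN^2);U\big)\le K\varepsilon(N)$.*

*(C) $E_{\rm poly}(KN;U)\le K\varepsilon(N)$, and $\nabla^2f$ exists and is positive definite everywhere.*

*Proof.* By Theorem 2, (C) implies (A) and (B).

Assume (A) or (B), and let $V$ be a body containing the set $E$ of (2). For large $N$, there are networks with error $O(N^{-s})$ on $V$ and temperature at least $cN^{-2}$. Under (B) this holds because $\lambda\ge1$. Under (A) it follows from Theorem 1, since $s>2$. Hence $E_{\rm temp}(\tau;V)=O(\tau^{s/2})$. Every body is contained in such a $V$, so Theorem 3 shows that $\nabla^2f$ is continuous and positive definite.

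Theorem 4(a) now shows that (A) implies (B). Theorem 4(b), applied on a slightly larger body, shows that (B) implies (C). ∎

**Corollary 5.1 (Finite smoothness).** *Let $f$ be curved and let $s>2$ be noninteger. The following are equivalent, each being required for every body $U$.*

1. *$E_{\rm size}(I;U)=O(I^{-s/m})$.*
2. *$E_{\rm temp}(T;U)=O\big((T/\log(1/T))^{s/2}\big)$ as $T\to0$.*
3. *$\sup_x\|f_x\|_{C^s(U)}<\infty$ and $\nabla^2f\succ0$.*

*Proof.* Take $\lambda(t)=s(1+\log t)$. The first two statements are (A) and (B). The third implies (C), by (F2) applied to $f_x$ times a smooth cutoff.

Conversely, under (C), Eq. (A.4) expands $f_x$ into a bounded polynomial of bounded degree and polynomials $Q_k$ with $\|\nabla^lQ_k\|\le C_l2^{(l-s)k}$ on $U$. For $l=\lfloor s\rfloor$, the series of $l$-th derivatives converges uniformly. Its modulus of continuity at $t$ is at most $C\sum_k2^{(l-s)k}\min(1,2^kt)\le Ct^{s-l}$. ∎

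For integer $s\ge3$, the same proof shows that the third statement implies the other two.

**Corollary 5.2 (Analyticity).** *Let $f$ be curved. The following are equivalent, each being required for every body $U$ with some $c=c(U)>0$.*

1. *$E_{\rm size}(I;U)=O(\exp(-cI^{1/m}))$.*
2. *$E_{\rm temp}(T;U)=O(\exp(-c/T))$ as $T\to0$.*
3. *The functions $f_x$ have uniformly bounded holomorphic extensions to $\mathcal T(U,c)$, and $\nabla^2f\succ0$.*

*Proof.* Take $\lambda(t)=3t$. The first two statements are (A) and (B). The third implies (C), by Lemma C.4 with fixed $r$. Under (C), Eq. (A.4) with $l=0$ shows that $\sum_kQ_k$ converges uniformly in a fixed tube. ∎

### E. Implementation guidelines

**Remark 1 (Embedded networks).** The right-hand side of (3) is $1$-Lipschitz in $(b_i)_i$ for the maximum norm. The offsets in Theorem 2 may therefore be replaced by any ordinary universal approximator, as in [1], without changing $I$, $T$, or the orders of the errors. Since the slopes are fixed, the embedded network needs $I$ outputs rather than $(m+1)I$.

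**Remark 2 (Choice of temperature).** For a $C^s$ target with positive definite Hessian, Theorem 2 uses
$$T\asymp I^{-2/m}\log I$$
and gives the minimizer error $O(I^{-(s-1)/m})$. By Theorem 4(a), the rate $I^{-s/m}$ is impossible at temperatures of smaller order. By Theorem 4(c), it is impossible at temperatures of larger order unless polynomials achieve $o(N^{-s})$ in the interior. In terms of the accuracy $\epsilon$, this temperature is of order $\epsilon^{2/s}\log(1/\epsilon)$. The proof in [1] uses $T<\epsilon/(2\log I)$.

**Remark 3 (Scope).** The results concern best approximation for fixed $m$. They do not address training, and the dependence of the constants on $m$ is not tracked. As in the classical theory for polynomials, the inverse statements give regularity in the interior of the set on which the error is measured.

## IV. Examples

The following consequences hold on $U=[-1,1]^m$. The upper bounds follow from Corollaries 5.1 and 5.2 with $\Omega=\mathbb R^m$, or from the max-affine rate. The impossibility of larger exponents follows from Corollary 5.1 with $\Omega=(-1,1)^m$. In every row, the best max-affine error has order $I^{-2/m}$.

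| Target | Best log-sum-exp error |
|---|---|
| $\lVert u\rVert^2+\lVert u\rVert^4$ | $O(\exp(-cI^{1/m}))$ |
| $\lVert u\rVert^2+\lVert u\rVert^s$, noninteger $s>2$ | $O(I^{-s/m})$, and no larger exponent |
| $\lVert u\rVert^2+\max(u_1,0)^2$ | $O(I^{-2/m})$, and no larger exponent |
| $\lVert u\rVert^4$ | $O(I^{-2/m})$, and no larger exponent |

The second target is analytic except at one point, yet that point fixes the exponent. Free slopes cannot refine the approximation locally, because all terms share one temperature. The last row shows that a single zero of the Hessian removes the gain in the exponent, even for a polynomial.

Very smooth targets can be approximated faster than any admissible rate. For the target used in the simulations of [1], the $2m$ slopes $\pm\sqrt T e_k$ give
$$-\frac{\|x\|^2}{2n}+T\log\Big(\frac1m\sum_{k=1}^m\cosh\frac{u_k}{\sqrt T}\Big)=-\frac{\|x\|^2}{2n}+\frac{\|u\|^2}{2m}+O(1/T).$$
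Thus $2m$ terms reach any accuracy as $T\to\infty$, whereas PMA needs at least $c\,\epsilon^{-m/2}$ terms.

Neither condition of Definition 2 can be dropped. Multiplying the slopes above by $\sqrt x$ approximates $x\|u\|^2/(2m)$, $x\in[0,1]$, to any accuracy, although its Hessian vanishes at $x=0$. For the second condition, let $(r_k)$ be dense in $(0,1)$. The function $\sum_k2^{-k}|u-r_k|$ is strictly convex on $(0,1)$ and is not differentiable at any $r_k$. Its partial sums are max-affine and converge exponentially.

## V. Conclusion

For curved targets and every admissible rate, approximation by PLSE networks was shown to be equivalent to approximation by polynomials together with positivity of the Hessian. Past the max-affine barrier, the error of a PLSE network thus measures the smoothness of its target exactly. The gain over PMA occurs at temperatures far above the error, a regime that the smoothed-maximum argument does not reach.

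Open directions include i) targets that are affine along some segments, ii) the size of the embedded network when $f$ is also smooth in $x$, and iii) whether training from data can attain these rates.

## Appendix A. Proof of Theorem 2

The construction rests on one lemma.

**Lemma A.1.** *Let $0<\mu\le M$ and $0<r\le1$. Let $F_x$ be real polynomials of bounded degree whose coefficients are continuous in $x$. Suppose that $\|\nabla F_x\|\le M$ on $U$, that $\nabla^2F_x\succeq\mu\,\mathrm{Id}$ on $U_r$, and that $\|\nabla^2F_x\|\le M$ on $\mathcal T(U_r,r)$. Then, for every $L\ge L_0$, there is a PLSE network $\hat F$ with*
$$T=r^2/L,\qquad I\le C(L/r)^m,\qquad\|\hat F-F\|_U\le e^{-cL}.$$
*Its slopes lie on a cubic lattice and do not depend on $x$. The constants $L_0,c,C$ depend only on $m,\mu,M$.*

*Proof.* Put $G(z):=r^{-2}F_x(rz)$ and $S:=U/r$. For $v\in S_{1/2}$ and $\|y\|\le1/2$, let
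$$\Psi_v(y):=G(v+\mathrm iy)-G(v)-\mathrm i\langle\nabla G(v),y\rangle.$$
By the Hessian bound and Cauchy's estimates, the derivatives of $\Psi_v$ of each fixed order are bounded, and
$$\Psi_v(y)=-\tfrac12\langle y,\nabla^2G(v)y\rangle+O(\|y\|^3).$$
Fix $\delta\in(0,1/2)$ so small that $\operatorname{Re}\Psi_v(y)\le-\mu\|y\|^2/4$ for $\|y\|\le\delta$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, supported in $\|y\|<\delta$ and equal to $1$ for $\|y\|\le\delta/2$.

*Step 1: an exact expansion.* For $a$ in the lattice $\mathcal L:=\frac{\pi}{\delta L}\mathbb Z^m$, define
$$\phi_a(z):=G(z)-\langle a,z\rangle,\qquad q_a(v):=(2\delta)^{-m}\int\chi(y)\,e^{L\phi_a(v+\mathrm iy)}\,dy.$$
The number $q_a(v)$ is real, by the symmetry $y\mapsto-y$. For $u\in S$, the Fourier coefficients of the smooth function $\chi(y)e^{LG(u+\mathrm iy)}$ on $[-\delta,\delta]^m$ are $q_a(u)e^{L\langle a,u\rangle}$. Evaluating its Fourier series at $y=0$ gives
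$$\sum_{a\in\mathcal L}q_a(u)\,e^{-L\phi_a(u)}=1.\tag{A.1}$$

*Step 2: the coefficients are almost constant.* One has
$$\phi_a(v+\mathrm iy)=\phi_a(v)+\mathrm i\langle\nabla\phi_a(v),y\rangle+\Psi_v(y),$$
so $|q_a(v)|\le e^{L\phi_a(v)}$. By the Cauchy–Riemann equations and integration by parts,
$$\nabla q_a(v)=\mathrm i(2\delta)^{-m}e^{L\phi_a(v)}\int\nabla\chi(y)\,e^{L\Psi_v(y)}\,e^{\mathrm iL\langle\nabla\phi_a(v),y\rangle}\,dy.$$
Since $\nabla\chi$ vanishes for $\|y\|<\delta/2$, the derivatives of order $k$ of $e^{L\Psi_v}\nabla\chi$ are $O(L^ke^{-L\mu\delta^2/16})$. Integrating by parts $m+1$ further times when $\|\nabla\phi_a(v)\|\ge1$ yields
$$\|\nabla q_a(v)\|\le Ce^{-cL}\big(1+\|\nabla\phi_a(v)\|\big)^{-m-1}e^{L\phi_a(v)}.\tag{A.2}$$

*Step 3: positivity.* Suppose that $\nabla\phi_a(v)=0$. On the support of $\chi$, the function $e^{L\Psi_v}$ differs from $e^{-L\langle y,\nabla^2G(v)y\rangle/2}$ by at most $CL\|y\|^3e^{-L\mu\|y\|^2/4}$. This difference has integral $O(L^{-(m+1)/2})$, while the Gaussian contributes at least $cL^{-m/2}$. Hence $q_a(v)\ge L^{-m}e^{L\phi_a(v)}$ for large $L$.

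Let $v_a$ be the unique minimizer of $\phi_a$ on $S_{1/2}$, and set
$$w_a:=\max\{q_a(v_a),\,L^{-m}e^{L\phi_a(v_a)}\}.$$
Then $0<w_a\le e^{L\phi_a(v_a)}$. By uniqueness of the minimizer, $v_a$ and $w_a$ are continuous in $x$.

*Step 4: replacing $q_a(u)$ by $w_a$.* Fix $u\in S$ and put $p_a:=\nabla\phi_a(u)=\nabla G(u)-a$.

If $\|p_a\|\le\mu/4$, strong convexity gives $\|v_a-u\|\le\|p_a\|/\mu\le1/4$. Thus $v_a$ is interior, $\nabla\phi_a(v_a)=0$, and $w_a=q_a(v_a)$. Since $\phi_a\le\phi_a(u)$ on the segment $[u,v_a]$, Eq. (A.2) gives
$$|w_a-q_a(u)|\le Ce^{-cL}e^{L\phi_a(u)}.$$

If $\|p_a\|>\mu/4$, put $\theta:=\mu/(8M)$ and $v':=u-\theta p_a/\|p_a\|$. On $[u,v']$ one has $\|\nabla\phi_a-p_a\|\le\|p_a\|/2$. Therefore $\phi_a$ decreases along this segment, and $\phi_a(v')\le\phi_a(u)-\theta\|p_a\|/2$. Both $w_a$ and $|q_a(v')|$ are at most $e^{L\phi_a(v')}$. Together with (A.2) on $[u,v']$, this gives
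$$w_a+|q_a(u)|\le Ce^{-cL}(1+\|p_a\|)^{-m-1}e^{L\phi_a(u)}.$$

Let $\mathcal L':=\{a\in\mathcal L:\|a\|\le M/r+\mu/4\}$. This set has at most $C(L/r)^m$ elements and contains every $a$ of the first kind. Since $\sum_{a\in\mathcal L}(1+\|p_a\|)^{-m-1}\le CL^m$, Eq. (A.1) implies
$$\Big|e^{-LG(u)}\sum_{a\in\mathcal L'}w_ae^{L\langle a,u\rangle}-1\Big|\le CL^me^{-cL}.\tag{A.3}$$
Take logarithms and undo the scaling. The network with $T=r^2/L$, slopes $ra$, and offsets $T\log w_a$, for $a\in\mathcal L'$, has the required accuracy once $c$ is decreased and $L_0$ is large. ∎

*Proof of Theorem 2.* Choose $d>0$ with $V:=U_{2d}\subset\Omega$. There are polynomials $P_j(x,\cdot)$ of degree at most $K2^j$, with coefficients continuous in $x$, such that $\|f-P_j\|_V\le C\varepsilon_j$. They are obtained by choosing approximants at the points of a sufficiently fine finite net of $X$ and combining them with a partition of unity.

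Put $Q_k:=P_{k+1}-P_k$. Fact (F1), applied on lines through the points of $U_d$, gives $|Q_k(x,u+\mathrm iy)|\le C\varepsilon_ke^{C_12^k\|y\|}$ for $u\in U_d$. Cauchy's estimates with radius $d\,2^{-k-1}$ then give, for every $l\ge0$,
$$\|\nabla^lQ_k(x,u+\mathrm iy)\|\le C(l)\,2^{lk}\varepsilon_k\,e^{C_12^k\|y\|}\qquad(u\in U_{d/2}).\tag{A.4}$$

For $y=0$ and $l\le2$, Eqs. (1) and (A.4) show that $\|\nabla^l(f-P_j)\|\le C2^{lj}\varepsilon_j$ on $X\times U_{d/2}$. In particular, $\nabla^2f$ is jointly continuous. By compactness, there is $\mu>0$ with $\nabla^2P_j\succeq\mu\,\mathrm{Id}$ on $X\times U_{d/2}$ for all large $j$.

Let $r_j:=\beta\lambda_j2^{-j}$, where $\beta>0$ is so small that $r_0\le\min(1,d/2)$ and $(1-C_1\beta)s>2$. For $k\le j$ one has $2^kr_j\le\beta\lambda_k$. Hence, on $\mathcal T(U_{d/2},r_j)$,
$$\|\nabla^2P_j\|\le C+C\sum_{k<j}4^ke^{-(1-C_1\beta)\lambda_k}\le M,$$
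where $M$ does not depend on $j$, by (1).

Apply Lemma A.1 to $P_j$ with $r=r_j$ and $L=C_2\lambda_j$. For a large constant $C_2$, it gives a network $g_j$ with
$$\|g_j-P_j\|_U\le\varepsilon_j^2,\qquad I\le C2^{jm},\qquad T=\beta^2C_2^{-1}\lambda_j4^{-j}.$$

Let $u_f,u_P,u_g$ minimize $f_x+\psi$, $P_j+\psi$, and $g_j+\psi$, respectively. Since $P_j+\psi$ is $\mu$-strongly convex,
$$\tfrac\mu2\|u_g-u_P\|^2\le2\varepsilon_j^2,$$
$$\tfrac\mu2\|u_f-u_P\|^2\le(P_j-f)(x,u_f)-(P_j-f)(x,u_P)\le C2^j\varepsilon_j\|u_f-u_P\|.$$
Thus $\|u_g-u_f\|\le C2^j\varepsilon_j$.

For large $N$, take $\hat f_N:=g_j$ with $2^{j-1}<N\le2^j$. The finitely many remaining $N$ are covered by adjusting the constants. ∎

## Appendix B. Proof of Theorem 3

A *profile of temperature $T$* is a function $h=T\log Z$ of one real variable, where $Z(\zeta)=\sum_i\gamma_ie^{\beta_i\zeta}$ is a finite sum with $\gamma_i>0$ and $\beta_i\in\mathbb R$. Fixing $x$ in a PLSE network, restricting it to a line, and subtracting an affine function produces a profile.

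**Lemma B.1.** *Let $h=T\log Z$ be a profile with $|h|\le H$ on $[-R,R]$. Let $\Lambda\ge H/T$ and $Y:=T(Z-1)$. Then, for complex $|\zeta|\le R/2$,*
$$|Z|\le e^\Lambda,\qquad|Y''|\le\frac{16He^\Lambda}{R^2},\qquad|Y'|\le\frac{10He^\Lambda}R,\qquad|Y|\le6He^\Lambda.$$
*If $H\le T/20$, then $h$ extends holomorphically to this disc, with $|h|\le13H$.*

*Proof.* Both $Z$ and $Y''$ are nonnegative combinations of exponentials. Hence they are convex on $\mathbb R$, and their moduli at $\zeta$ are at most their values at $\operatorname{Re}\zeta$. This gives the bound on $Z$.

On $[-R,R]$ one has $|Y|\le He^\Lambda$. For real $|t|\le R/2$, convexity of $Y''$ gives
$$Y''(t)\le\frac{Y(t+R/2)+Y(t-R/2)-2Y(t)}{(R/2)^2}\le\frac{16He^\Lambda}{R^2}.$$
Convexity of $Y$ gives $|Y'(0)|\le2He^\Lambda/R$. The bounds on $Y'$ and $Y$ follow by integration.

If $H\le T/20$, take $\Lambda=1/20$. Then $|Z-1|<1/2$, so $|T\log Z|\le2|Y|\le13H$. ∎

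**Lemma B.2.** *Under the hypothesis of Theorem 3, $\nabla^2f$ exists, is continuous on $X\times\Omega$, and is locally Hölder continuous in $u$.*

*Proof.* For $1\le p<2$, say that $\mathrm S(p)$ holds if, on every body,
$$f_x(u+v)+f_x(u-v)-2f_x(u)\le C\|v\|^p$$
for all small $v$, uniformly in $x$ and $u$. Statement $\mathrm S(1)$ holds because locally bounded families of convex functions are locally uniformly Lipschitz.

Assume $\mathrm S(p)$, and take bodies $U\subset\operatorname{int}U'$ and $U'\subset\operatorname{int}V$. For small $\tau$, let $g_\tau$ be a network of temperature at least $\tau$ with $\|g_\tau-f\|_V\le C\tau^{s/2}$. Restrict it to a unit-speed line through $u\in U'$, and subtract a supporting line of $f_x$ at $u$. By $\mathrm S(p)$ and $s>2$, the resulting profile is bounded by $\tau/20$ on $[-R,R]$, where $R=c\tau^{1/p}$. Lemma B.1, Cauchy's estimates, and polarization give
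$$\|\nabla^kg_\tau\|\le C\tau^{1-k/p}\quad\text{on }X\times U',\qquad k=2,3.\tag{B.1}$$

The second differences of $f_x$ on $U$ are therefore at most $C\tau^{1-2/p}\|v\|^2+C\tau^{s/2}$. Choosing $\tau$ to balance the two terms proves $\mathrm S(p')$, where
$$\frac1{p'}-\frac12=\frac2s\Big(\frac1p-\frac12\Big).$$
By iteration, $\mathrm S(p)$ holds for every $p<2$.

Choose $p$ so close to $2$ that $b:=6/p-2<s/2$. The differences $d_j:=g_{4^{-j-1}}-g_{4^{-j}}$ satisfy $|d_j|\le C2^{-sj}$ and, by (B.1), $\|\nabla^3d_j\|\le C2^{bj}$ on $X\times U'$. Taylor's formula with step $t=2^{-(s+b)j/3}$ gives, on $X\times U$,
$$\|\nabla^2d_j\|\le C\big(t^{-2}2^{-sj}+t\,2^{bj}\big)\le C2^{-(s-2b)j/3}.$$
So $\sum_j\nabla^2d_j$ converges uniformly, which proves existence and joint continuity of $\nabla^2f$. Summing $\min\{2^{-(s-2b)j/3},\,2^{bj}\|u-u'\|\}$ over $j$ proves Hölder continuity. ∎

*Proof of Theorem 3.* By Lemma B.2, only positive definiteness remains. Let $f_x$ be strictly convex, and suppose that $\langle e,\nabla^2f_x(u)e\rangle=0$ for some $u$ and unit vector $e$. Put
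$$h(t):=f_x(u+te)-f_x(u)-t\langle\nabla f_x(u),e\rangle\ge0,\qquad\varphi(t):=h(t)+h(-t).$$
By Lemma B.2, $\varphi(t)\le C|t|^{2+\alpha}$ near $0$ for some $\alpha>0$. By strict convexity, $\varphi$ is strictly increasing for $t\ge0$. For large $k$, define $\sigma_k>0$ by $\varphi(\sigma_k)=2^{-k}$. Then
$$\liminf_{k\to\infty}\sigma_k^{2/k}\ge2^{-2/(2+\alpha)}>\tfrac12.\tag{B.2}$$

Let $\vartheta:=(s-2)/(s+2)$, so that $(1-\vartheta)s/2=1+\vartheta$. The hypothesis provides a profile $T\log Z$ with $T\ge2^{-(1-\vartheta)k}$ that is within $O(2^{-(1+\vartheta)k})$ of $h$ on a fixed neighborhood of $0$. On $[-\sigma_k,\sigma_k]$ this profile is $O(2^{-k})$. Expanding the exponential gives
$$Y:=T(Z-1)=h+O(2^{-(1+\vartheta)k})\quad\text{on }[-\sigma_k,\sigma_k].$$
Define
$$W_k(t):=2^k\big(Y(\sigma_kt)+Y(-\sigma_kt)-2Y(0)\big).$$
This is a nonnegative combination of functions $\cosh(\beta t)-1$, and
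$$W_k(\sigma_{k+J}/\sigma_k)=2^{-J}+O(2^{-\vartheta k})\qquad(J=0,1,2,\dots).\tag{B.3}$$

The Taylor coefficients of $W_k$ are nonnegative, so $\log W_k(t)$ is convex in $\log t$. Put $\ell_k:=\log(\sigma_k/\sigma_{k+1})>0$. Comparing the slopes of the two chords given by $J=0,1,2$ in (B.3) yields
$$\ell_{k+1}\ge(1-C2^{-\vartheta k})\,\ell_k.$$
The product of these factors over large $k$ is positive. Hence there is $\theta\in(0,1)$ with $\sigma_{k+1}/\sigma_k\le\theta$ for all large $k$. It follows that $W_k(\theta)\ge1/3$ and $W_k(1)\le2$ for large $k$.

Let $\theta':=(1+\theta)/2$. Since $W_k(0)=W_k'(0)=0$ and $W_k''$ is nondecreasing on $[0,1]$,
$$W_k''(\theta)\ge\frac23,\qquad W_k''(\theta')\le\frac4{(1-\theta')^2}.$$
Moreover, $W_k''$ is log-convex, being a nonnegative combination of exponentials. Thus
$$W_k''(\theta)\le W_k''(0)^{1-\theta/\theta'}\,W_k''(\theta')^{\theta/\theta'}.$$
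Consequently $W_k''(0)\ge2c_*$ for a constant $c_*>0$ independent of $k$, and $W_k(t)\ge c_*t^2$.

By (B.3), for each fixed $J$ and all large $k$, $(\sigma_{k+J}/\sigma_k)^2\le2^{1-J}/c_*$. Therefore $\limsup_k\sigma_k^{2/k}\le(2^{1-J}/c_*)^{1/J}$. The right-hand side tends to $1/2$ as $J\to\infty$, contradicting (B.2). ∎

## Appendix C. Proof of Theorem 4

The first lemma transfers a zero-free disc from one profile to another. It does not shrink the disc and does not require the two temperatures to be related, so it can be iterated indefinitely.

**Lemma C.1.** *Let $h_1,h_2$ be profiles of temperatures $T_1,T_2$ with $|h_1|,|h_2|\le H$ and $|h_1-h_2|\le\eta H$ on $[-R,R]$, where $\eta>0$. Put $\Lambda:=H/\min(T_1,T_2)$, and assume that*
$$\omega:=3e^{7\Lambda}\eta^{1/4}\le\tfrac12.$$
*If $h_1$ extends holomorphically to $|\zeta|<R/12$ with $|h_1|\le H$, then $h_2$ extends holomorphically to the same disc, and $|h_1-h_2|\le\omega H$ there.*

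*Proof.* By scaling, assume $R=H=1$. In the notation of Lemma B.1, consider the entire function
$$\Phi:=Y_1'Z_2-Y_2'Z_1.$$
On the real line it equals $Z_1Z_2(h_1'-h_2')$. By Lemma B.1, $|\Phi|\le20e^{2\Lambda}$ for $|\zeta|\le1/2$.

On $[-1/2,1/2]$ one has $0\le h_k''\le Y_k''/Z_k\le16e^{2\Lambda}$. Taylor's formula with step $\sqrt\eta/4$ gives $|h_1'-h_2'|\le10e^{2\Lambda}\sqrt\eta$ on $[-1/4,1/4]$. Hence $|\Phi|\le10e^{4\Lambda}\sqrt\eta$ on that interval. By (F4),
$$|\Phi|\le20e^{4\Lambda}\eta^{1/4}\qquad(|\zeta|\le1/12).$$

Let $\rho\in(0,1/12]$ be the largest radius such that $h_2$ extends to $|\zeta|<\rho$ with $|h_2|\le2$. On this disc, $Z_k=e^{h_k/T_k}$, so $|Z_1Z_2|\ge e^{-3\Lambda}$. Integrating $h_1'-h_2'=\Phi/(Z_1Z_2)$ from $0$ gives
$$|h_1-h_2|\le\eta+\tfrac{20}{12}e^{7\Lambda}\eta^{1/4}\le\omega.$$
Thus $|h_2|\le3/2$, and $Z_2$ has no zero on the closed disc. If $\rho<1/12$, then $h_2$ would extend to a larger disc with $|h_2|\le2$. Therefore $\rho=1/12$. ∎

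In the next two lemmas, $U\subset\operatorname{int}V$ are bodies, and $\nabla^2f$ is continuous with $\mu\,\mathrm{Id}\preceq\nabla^2f\preceq M\,\mathrm{Id}$ on $X\times V$, where $\mu>0$. A network $g$ is called *$\rho$-regular* if, for every $x\in X$, $u\in U$, and unit $e\in\mathbb R^m$, the function $\zeta\mapsto g(x,u+\zeta e)$ extends holomorphically to $|\zeta|<\rho$ and satisfies
$$\Big|g(x,u+\zeta e)-g(x,u)-\zeta\,\partial_eg(x,u)-\tfrac12\zeta^2\partial_e^2f(x,u)\Big|\le\tfrac\mu4|\zeta|^2.\tag{C.1}$$

**Lemma C.2.** *Let $g_j$ be networks of temperatures $T_j$ with $\|g_j-f\|_V\le K\varepsilon_j$ and $T_j\ge4^{-j}/K$ for all large $j$. Then there are $\kappa,c_0>0$ and $j_0$ such that, for every $j\ge j_0$, the network $g_j$ is $\rho_j$-regular, where*
$$\rho_j:=\min\Big\{c_02^{-j_0},\ \min_{j_0\le k\le j}\kappa\sqrt{T_k\lambda_k}\Big\}\le1.\tag{C.2}$$

*Proof.* Fix $x,u,e$; all estimates are uniform in them. Let $h$ and $h_j$ be the restrictions of $f$ and $g_j$ to the line $u+te$, each minus the tangent of $f_x$ at $u$. Then $0\le h(t)\le Mt^2/2$ and $|h_j-h|\le K\varepsilon_j=o(4^{-j})$ as long as $u+te\in V$.

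*Initial step.* For a small constant $c_1$ and large $j$, one has $|h_j|\le4^{-j}/(20K)\le T_j/20$ for $|t|\le c_12^{-j}$. By Lemma B.1 and Cauchy's estimates, $h_j$ differs from its quadratic Taylor polynomial by at most $C2^j|\zeta|^3$ for $|\zeta|\le c_12^{-j-2}$.

Let $c_0\le\min(1,c_1/4)$. Comparing the second differences of $h_j$ and $h$ with step $c_02^{-j}$ gives $|h_j''(0)-h''(0)|\le Cc_0+o(1)$. Fix $c_0$ small. Then, for all large $j$, Eq. (C.1) holds for $g_j$ on $|\zeta|<c_02^{-j}$ with $\mu/8$ in place of $\mu/4$.

*Inductive step.* Put $\gamma:=(1-2/s)/8$, and choose $\kappa$ with $7\cdot288M\kappa^2\le\gamma$. By (C.2), $\rho_j\ge c2^{-j}$, with $c$ independent of $j_0$.

Suppose that $g_j$ is $\rho_j$-regular. Lemma C.1 is applied to $h_j$ and $h_{j+1}$ with
$$R:=12\rho_{j+1},\qquad H:=MR^2,\qquad\eta:=2K\varepsilon_j/H.$$
By (C.2) and (1),
$$\Lambda\le144M\kappa^2\lambda_{j+1}\le288M\kappa^2\lambda_j,\qquad\eta\le C4^j\varepsilon_j\le Ce^{-8\gamma\lambda_j}.$$
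Hence $\omega=\omega_j\le Ce^{-\gamma\lambda_j}\le C2^{-\gamma sj}$, with $C$ independent of $j_0$.

If $j_0$ is large, then $U_R\subset V$, $\eta\le1$, and $\omega_j\le1/2$. Both profiles are then bounded by $H/2+K\varepsilon_j\le H$ on $[-R,R]$. Convexity gives $|h_j'(0)|\le2H/R$. By (C.1), for $|\zeta|<\rho_{j+1}$,
$$|h_j(\zeta)|\le K\varepsilon_j+H/6+M\rho_{j+1}^2\le H.$$
So Lemma C.1 applies, and $d:=h_{j+1}-h_j$ is holomorphic with $|d|\le\omega_jH$ on that disc. By Cauchy's estimate for $d'(0)$ and the Schwarz lemma,
$$|d(\zeta)-d(0)-d'(0)\zeta|\le3\omega_jH\,|\zeta|^2/\rho_{j+1}^2=432M\omega_j|\zeta|^2.$$
The constant on the right of (C.1) thus grows by at most $432M\omega_j$ in this step. Taking $j_0$ so large that $\sum_{j\ge j_0}432M\omega_j\le\mu/8$ closes the induction. ∎

**Lemma C.3.** *A $\rho$-regular network with $I$ terms and temperature $T$ satisfies $T\ge c\rho I^{-1/m}$, where $c$ depends only on $m$, $\mu$, and $U$.*

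*Proof.* Fix $x$, and write $g=T\log Z$ and $\pi_i(u):=\exp((\langle a_i,u\rangle+b_i-g(u))/T)$. By (C.1), for $u\in U$ and $\|y\|<\rho$,
$$\Big|\sum_k\pi_k(u)e^{\mathrm i\langle a_k,y\rangle/T}\Big|=\frac{|Z(u+\mathrm iy)|}{Z(u)}\le e^{-\mu\|y\|^2/(4T)}.$$
Let $\nu$ be a product of symmetric triangular probability densities, supported in $\|y\|<\rho$ and bounded by $C\rho^{-m}$. Its Fourier transform is nonnegative. Therefore
$$\pi_i(u)\le\sum_k\pi_k(u)\int\nu(y)e^{\mathrm i\langle a_k-a_i,y\rangle/T}dy\le C\rho^{-m}T^{m/2}.$$

Eq. (C.1) also gives $\nabla^2g\succeq(\mu/2)\mathrm{Id}$ on $U$. If $u_i$ maximizes $\pi_i$ on $U$, it follows that $\pi_i(u)\le\pi_i(u_i)e^{-\mu\|u-u_i\|^2/(4T)}$ on $U$. Hence $\int_U\pi_i\le C(T/\rho)^m$. Since $\sum_i\pi_i=1$, one obtains $|U|\le CI(T/\rho)^m$. ∎

The last lemma is a form of the Bernstein–Walsh theorem that is uniform in the width of the tube.

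**Lemma C.4.** *Let $U\subset\operatorname{int}U'$ be bodies and let $0<r\le1$. Let $F$ be holomorphic on $\mathcal T(U',r)$, with $|F|\le1$ there, and real on $U'$. For every $L\ge1+\log(1/r)$, there is a polynomial $P$ of degree at most $CL/r$ with $|F-P|\le Ce^{-L}$ on $U$. The constant $C$ depends only on $U$ and $U'$.*

*Proof.* After a fixed translation and dilation, which affect only the constants, assume $U'\subset[0,1]^m$. Choose $d>0$ such that every axis-parallel cube $Q$ of half-side $d$ that meets $U$ has its concentric double inside $U'$.

On such a cube, (F3) applies with $\varrho=1+cr$. Truncate the Chebyshev series at total degree $D:=\lceil C_1L/r\rceil$. For large $C_1$, the resulting polynomial $P_Q$ satisfies
$$|F-P_Q|\le Cr^{-m}e^{-crD}\le Ce^{-L}\quad\text{on }Q.$$
The Chebyshev polynomial of degree $k$ is bounded at real $t$ by $(2\max(1,|t|))^k$. Hence $|P_Q|\le e^{C_2D}$ on $[0,1]^m$. Put $P_Q:=0$ when $Q$ misses $U$.

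Let $B_\alpha$ be the tensor Bernstein basis of degree $D':=C_3D$ in each variable, where $C_3$ is a large integer. Let $Q_\alpha$ be the cube of half-side $d$ centered at $\alpha/D'$, and set
$$P:=\sum_\alpha B_\alpha P_{Q_\alpha}.$$
The $B_\alpha$ are nonnegative on $[0,1]^m$ and sum to one. By Hoeffding's inequality, the indices with $u\notin Q_\alpha$ have total weight at most $2me^{-2d^2D'}$ at $u$. Therefore, on $U$,
$$|F-P|\le Ce^{-L}+2m\big(1+e^{C_2D}\big)e^{-2d^2C_3D}\le Ce^{-L}.\qquad∎$$

*Proof of Theorem 4.* Choose a body $U'$ with $U\subset\operatorname{int}U'$ and $U'\subset\operatorname{int}V$. Lemmas C.2 and C.3 are used with $U'$ in place of $U$.

(a) Let $g_j$ be a network of lowest temperature $T_j$ among the $\hat f_N$ with $2^j\le N<2^{j+1}$. It has $O(2^{jm})$ terms and error at most $K\varepsilon_j$. Since $f_x$ is strongly convex on $V$, Theorem 1 applies with $E=V$ and gives $T_j\ge c4^{-j}$ for large $j$. Lemmas C.2 and C.3 then give
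$$T_j\ge c\rho_j2^{-j}\qquad(j\ge j_0).\tag{C.3}$$

It is claimed that $\rho_j\ge c\lambda_j2^{-j}$. This is clear if $\rho_j=c_02^{-j_0}$, because $\lambda_j2^{-j}\le\lambda_0$. Otherwise, $\rho_j=\rho_k=\kappa\sqrt{T_k\lambda_k}$ for some $k$ with $j_0\le k\le j$. Applying (C.3) at the index $k$ gives $\rho_k^2\ge c\rho_k\lambda_k2^{-k}$. Hence $\rho_j\ge c\lambda_k2^{-k}\ge c\lambda_j2^{-j}$, which proves the claim.

Substitution into (C.3) yields $T_j\ge c\lambda_j4^{-j}$. This proves (a) for large $N$, and for all $N$ after $c$ is decreased.

(b) Let $g_j:=\hat f_{2^j}$. Lemma C.2 applies, and $\sqrt{T_k\lambda_k}\ge c\lambda_k2^{-k}$. Since $\lambda_k2^{-k}$ is nonincreasing, (C.2) gives $\rho_j\ge c\lambda_j2^{-j}$.

By regularity, the exponential sum defining $g_j(x,\cdot)$ has no zero on the convex set $\mathcal T(U',\rho_j)$. So $g_j(x,\cdot)$ extends holomorphically to this tube. The extensions are uniformly bounded by (C.1), since the convex functions $g_j(x,\cdot)$ are uniformly bounded on $V$ and hence have uniformly bounded gradients on $U'$.

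Apply Lemma C.4 with $r=\rho_j$ and $L=\lambda_j+1+\log(1/\rho_j)$. By (1), $L\le C\lambda_j$. It follows that
$$E_{\rm poly}(C\lambda_j/\rho_j;U)\le C\varepsilon_j.\tag{C.4}$$
The degree is $O(2^j)$. Taking $2^{j-1}<N\le2^j$ proves (b).

(c) The hypothesis of (b) holds with a larger $K$, so (C.4) remains valid. Fix $A>0$. All but finitely many $k$ satisfy $\kappa\sqrt{T_k\lambda_k}\ge A\lambda_k2^{-k}$, and this is at least $A\lambda_j2^{-j}$ when $k\le j$. The remaining entries of (C.2) are fixed positive numbers, while $\lambda_j2^{-j}\to0$. Thus $\rho_j\ge A\lambda_j2^{-j}$ for all large $j$. Since $A$ is arbitrary, the degree in (C.4) is $o(2^j)$. ∎
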